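# Is monotonicity preserved? The best approximation in nonidentified linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When completeness fails, the Tikhonov-regularized estimator targets the best approximation, which is the projection of the structural function on the orthogonal complement to the null space of the operator. For functions of one variable, the $L_2$ penalty, and operators that do not annihilate constants, this paper determines exactly when the best approximation of every nondecreasing function is nondecreasing. Apart from models of rank at most two, all such models come from folding the real line like an accordion. If the instrument is locally relevant at every point, only three cases remain: completeness, rank two with a monotone index, and a reflection symmetry in the log-odds of the regressor's rank. If the operator has a continuously differentiable kernel, Tikhonov regularization preserves monotonicity for arbitrarily small regularization parameters only when the rank is at most two, hence never under completeness. For a discrete instrument that shifts a Gaussian regressor among finitely many, and at least three, distinct means, no linear selection from the identified set preserves monotonicity, while a weighted total variation penalty does.

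**Keywords:** nonidentified linear models, nonparametric IV regression, Tikhonov regularization, monotonicity, positive projections.

**JEL Classifications:** C14, C26

## 1 Introduction

In the nonparametric IV and the functional linear IV regressions, the structural function solves a linear equation

$$K\varphi=r.$$

Completeness is the assumption that $K$ is injective. Babii and Florens (2020) show that, under regularity conditions, the Tikhonov-regularized estimator converges without this assumption. Its limit is the *best approximation* $\varphi_1$, the orthogonal projection of $\varphi$ on $\mathcal N(K)^\perp$. They compare $\varphi_1$ to the least-squares projection and argue, with examples and simulations, that it can be informative about the shape of $\varphi$. Minimum-norm solutions are also the target in Florens, Johannes, and Van Bellegem (2011) and Meunier, Li, Christensen, and Gretton (2024).

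The least-squares projection comes with a guarantee about shape. Its slope averages the derivative of the regression function with nonnegative weights, so it cannot turn an increasing function into a decreasing one; see Yitzhaki (1996). Similar sign guarantees are central to the interpretation of linear IV estimands; see Angrist, Graddy, and Imbens (2000) and Blandhol, Bonney, Mogstad, and Torgovitsky (2022). This paper asks when the best approximation has such a guarantee. *For which operators $K$ is $\varphi_1$ nondecreasing whenever $\varphi$ is?*

The first contribution is a complete answer for functions of one variable. We describe all orthogonal projections of $L_2[0,1]$ that preserve monotonicity, with no assumption of smoothness, compactness, or finite rank. Under a local relevance condition, the list reduces to three entries: the complete model, the model of rank two with a monotone index, and a one-parameter family of models with infinite-dimensional null spaces. In that family, the correlation between any function of the instrument and the indicator $\mathbf 1\{Z>z\}$ is symmetric in the log-odds of the rank of $z$, around a common center.

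The second contribution concerns the regularized solutions $(\alpha I+K^*K)^{-1}K^*r$. For a continuously differentiable kernel, we show that they preserve monotonicity for arbitrarily small $\alpha$ only if $K$ has rank at most two. A complete model with a discontinuous density shows that the smoothness condition cannot be dropped. For operators of finite rank, we also determine when another linear selection from the identified set can restore monotonicity.

Several earlier results are related. An orthogonal projection that preserves constants and *nonnegativity* is a conditional expectation; see Douglas (1965) and Andô (1966). Siburg and Strothmann (2021) show, in the language of copulas, that the conditional expectations which also preserve monotonicity are averages over intervals. These are the simplest members of our list. The best approximation generally does not preserve nonnegativity, and all other members appear when that requirement is removed. Mupasiri and Prophet (2007) study the existence of nonorthogonal shape-preserving projections of finite rank, and Theorem 5.1 is a version of the simplicial cone criterion from that literature. In econometrics, Lin and Syrgkanis (2026) give an example in which following the gradient of the minimum-norm solution lowers the value of a policy. Freyberger and Horowitz (2015) and Chetverikov and Wilhelm (2017) impose monotonicity as a constraint, which is a different question.

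The proof of the classification combines the lattice argument behind the Douglas–Andô theorem with Doob's $h$-transform. This leads to a problem about lumping the states of a one-dimensional Markov process, in the sense of Kemeny and Snell (1960). Zigzag maps are known to arise in that problem for Brownian motion; see Walsh (1975). The argument below is self-contained and allows for an arbitrary finite speed measure. To our knowledge, Theorems 3.1, 3.2, and 4.1 are new.

Section 2 sets up the problem. Section 3 gives the classification and its consequences for IV models. Section 4 treats Tikhonov regularization, Section 5 treats other penalties, and Section 6 concludes. The proofs are in Appendix A.1, and Appendix B.1 contains two auxiliary lemmas.

## 2 Identification and shape

Let $K:L_2[0,1]\to\mathcal H$ be a bounded linear operator into a Hilbert space. Throughout, $K1\neq0$.¹ Put

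$$V=\mathcal N(K)^\perp=\overline{\mathcal R(K^*)},$$

and let $P$ be the orthogonal projection on $V$. The identified set is $\Phi^{\rm ID}=\varphi+\mathcal N(K)$ and the best approximation is $\varphi_1=P\varphi$. Let $\mathcal M\subset L_2[0,1]$ be the closed cone of nondecreasing functions. A linear map *preserves monotonicity* if it sends $\mathcal M$ into $\mathcal M$.

**Example 2.1** (Nonparametric IV). *Let $Y=\varphi(Z)+U$ with $\mathbb E[U|W]=0$, where $Z$ is scalar with a continuous distribution and $W$ is arbitrary. Let $K\phi=\mathbb E[\phi(Z)|W]$ on $L_2(Z)$. Replacing $Z$ by its rank changes neither the norm nor monotonicity, so we may take $Z$ uniform on $[0,1]$. Then $V$ is the closure of the set of functions $\mathbb E[\psi(W)|Z=\cdot\,]$ with $\psi\in L_2(W)$.*

**Example 2.2** (Functional linear IV). *Let $Y=\langle Z,\varphi\rangle+U$ with $\mathbb E[UW]=0$, where $Z$ is a random element of $L_2[0,1]$ and $W$ is a random element of $\mathcal H$, both with finite second moments. Then $K\phi=\mathbb E[\langle Z,\phi\rangle W]$.*

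A monotone first stage does not guarantee a monotone best approximation.

**Example 2.3** (Three instrument values). *Let $Z$ be uniform and let $W$ given $Z$ be binomial with parameters $2$ and $Z$. The likelihood ratios are monotone, and $V$ consists of the polynomials of degree at most two. For $\varphi(z)=z^3$,*

$$\varphi_1(z)=\tfrac32z^2-\tfrac35z+\tfrac1{20},$$

*which decreases on $[0,1/5]$.*

Strictly increasing polynomials are dense in $\mathcal M$. Hence, whenever $P$ does not preserve monotonicity, there is such a polynomial $\varphi$ with $\varphi_1\notin\mathcal M$. Any $L_2$-consistent estimator of $\varphi_1$ then stays at a positive distance from $\mathcal M$ with probability approaching one.

To each $v\in L_2[0,1]$ with mean $\bar v$ we attach the *weight function*

$$H_v(t)=\int_t^1\{v(z)-\bar v\}\,dz .$$

In Example 2.1, if $v=K^*\psi$, then $H_v(t)=\mathrm{Cov}(\psi(W),\mathbf 1\{Z>t\})$. Up to normalization, this is the weight that the linear IV estimand with instrument $\psi(W)$ puts on $\varphi'(t)$.

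¹ This is automatic in Example 2.1. If $K1=0$, one can replace $K$ by $\phi\mapsto(K\phi,\int\phi)$, which changes the best approximation and the regularized solutions only by constants.

## 3 Monotone best approximations

### 3.1 Accordions

Let $g\in\mathcal M$ be nonconstant. Then $h=H_g$ is concave, and positive on $(0,1)$. Define

$$x(t)=\int_{1/2}^t\frac{ds}{h(s)^2},\qquad \pi=\text{the image of the measure }h\,dg\text{ under }x.\tag{1}$$

By Lemma B.1.2, $x$ is a homeomorphism of $(0,1)$ onto $\mathbf R$ and $\pi$ is finite. Moreover, every nonzero finite measure on $\mathbf R$ arises in this way, up to translation.

**Definition 3.1.** *A folding of $\pi$ consists of:*

1. *a nondegenerate closed interval $J$, possibly unbounded, and a finite measure $\bar\pi$ whose support has convex hull $J$;*
2. *a locally finite family of closed intervals $I_k\subset\mathbf R$ with disjoint interiors, called pleats, and weights $p_k>0$ with $\sum_kp_k=1$;*
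3. *a continuous map $\tau:\mathbf R\to J$ that sends each $I_k$ affinely onto $J$ with slope $\pm p_k$ and is locally constant outside the pleats.*

*Writing $\sigma_k:J\to I_k$ for the inverse branches of $\tau$, we require that*

$$\int f\,d\pi=\sum_kp_k\int f\circ\sigma_k\,d\bar\pi\quad\text{for all bounded Borel }f.\tag{2}$$

*The accordion generated by $g$ and the folding is the space of all $v\in L_2[0,1]$ such that*

$$H_v(t)=h(t)\,F(\tau(x(t)))$$

*for some function $F$ on $J$ that is affine on each interval of $J\setminus\operatorname{supp}\bar\pi$.*

Thus $\tau$ is a zigzag, and (2) says that $\pi$ looks the same on all pleats after rescaling.

With one pleat, the accordion consists of the functions that are constant on each open interval where $g$ is constant. The projection averages over these intervals, and it is the identity if $g$ is strictly increasing. Every finite number $N$ of pleats occurs. For instance, take for $\pi$ the Lebesgue measure on $[0,N]$, with $I_k=[k-1,k]$ and $p_k=1/N$.

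### 3.2 Classification

**Theorem 3.1.** *The projection $P$ preserves monotonicity if and only if either $V=\operatorname{span}\{1,g\}$ for some $g\in\mathcal M$, or $V$ is an accordion.*

Most accordions require an instrument that is uninformative or irregular at some value of the regressor. The next assumption excludes this.

**Assumption 3.1.** *For every $t\in(0,1)$, some $v\in V$ is continuously differentiable near $t$ and has $v'(t)\neq0$.*

In Example 2.1, it suffices that $\mathbb E[\psi(W)|Z=z]$ have a continuous nonvanishing derivative for one $\psi\in L_2(W)$.

Let $\ell(t)=\log\{t/(1-t)\}$. For $a\in\mathbf R$, define the reflection $t\mapsto t^*$ by $\ell(t^*)=2a-\ell(t)$, and put

$$V_a=\left\{v\in L_2[0,1]:\ \frac{H_v(t)}{\sqrt{t(1-t)}}=\frac{H_v(t^*)}{\sqrt{t^*(1-t^*)}}\ \text{ for all }t\in(0,1)\right\}.$$

**Theorem 3.2.** *Suppose that Assumption 3.1 holds. Then $P$ preserves monotonicity if and only if one of the following is true:*

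*(i) $K$ is injective;*

*(ii) $V=\operatorname{span}\{1,g\}$ for a nonconstant $g\in\mathcal M$;*

*(iii) $V=V_a$ for some $a\in\mathbf R$.*

### 3.3 Applications

Consider Example 2.1. Case (ii) covers first stages of the form $f_{W|Z}(w|z)=f_W(w)\{1+b(w)g(z)\}$ with $g$ monotone and centered. For a binary instrument, it says that $\Pr(W=1|Z=z)$ is monotone.

In case (iii), the ratio defining $V_a$ at $v=K^*\psi$ is proportional to $\mathrm{Corr}(\psi(W),\mathbf 1\{Z>t\})$. For $a=0$, the null space consists of the centered functions that are symmetric about the median, which is a familiar failure of completeness. For $a\neq0$, the symmetry acts on the weight functions through

$$(\mathcal SH)(t)=\frac{q(1-t)+t}{\sqrt q}\,H\!\left(\frac{q(1-t)}{q(1-t)+t}\right),\qquad q=e^{2a},\tag{3}$$

and $V_a=\{v:\mathcal SH_v=H_v\}$.

Each $V_a$ comes from a smooth IV model. Since $\mathcal S$ preserves $C^\infty[0,1]$, there are smooth centered functions $v_j$ that, together with the constants, span a dense subspace of $V_a$. For sufficiently small $\epsilon_j>0$, the function $1+\sum_j\epsilon_jv_j(z)\cos(\pi jw)$ is a smooth density on the unit square with $V=V_a$.

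For instruments with finite support, Assumption 3.1 is not needed.

**Corollary 3.1.** *Suppose that $K$ has finite rank at least three and that $V$ contains a nonconstant function that is continuous on $(0,1)$. Then $P$ does not preserve monotonicity.*

## 4 Tikhonov regularization

The population counterpart of the Tikhonov-regularized estimator is $R_\alpha\varphi$, where

$$R_\alpha=(\alpha I+K^*K)^{-1}K^*K .$$

Since $R_\alpha\to P$ strongly as $\alpha\to0$, preserving monotonicity for all small $\alpha$ is at least as demanding as preserving it in the limit.

**Assumption 4.1.** *There is a continuously differentiable map $z\mapsto c_z$ from $(0,1)$ to $\mathcal H$ such that $(K^*\psi)(z)=\langle c_z,\psi\rangle$ for all $\psi\in\mathcal H$.*

In Example 2.1, $c_z=f_{W|Z}(\cdot|z)/f_W$, and the assumption holds for every nondegenerate bivariate Gaussian law. In Example 2.2, $c_z=\mathbb E[Z(z)W]$.

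**Theorem 4.1.** *Suppose that Assumption 4.1 holds. Then the following are equivalent:*

*(i) $R_\alpha$ preserves monotonicity for every $\alpha>0$;*

*(ii) $R_\alpha$ preserves monotonicity along some sequence $\alpha\to0$;*

*(iii) $K^*K1$ is constant and $V=\operatorname{span}\{1,g\}$ for some $g\in\mathcal M$.*

In Example 2.1, $K^*K1=1$ automatically. Of the three cases in Theorem 3.2, only the second survives regularization. In particular, in a complete model satisfying Assumption 4.1, for every sufficiently small $\alpha$ there is an increasing $\varphi$ with $R_\alpha\varphi\notin\mathcal M$.

The next example shows that Assumption 4.1 cannot be dropped.

**Example 4.1.** *Let $(Z,W)$ be uniform on $\{0<w<z<1\}$, and work in $L_2(Z)$ on the original scale. Then*

$$(K\phi)(w)=\frac1{1-w}\int_w^1\phi,\qquad (K^*\psi)(z)=\frac1z\int_0^z\psi .$$

*The operator $K$ is injective, and both operators preserve the degree of a polynomial. On polynomials, $(K^*K)^{-1}\phi=-\{(1-z)(z\phi)'\}'$. If $\varphi$ is a nondecreasing polynomial, the polynomial $u=(R_\alpha\varphi)'$ therefore solves*

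$$(1+4\alpha)u-\alpha\{z(1-z)u''+(3-5z)u'\}=\varphi'\geq0.$$

*At a minimizer of $u$ on $[0,1]$, interior or not, the term in braces is nonnegative. Hence $u\geq0$. By density, $R_\alpha$ preserves monotonicity for every $\alpha>0$.*

## 5 Other penalties

Sobolev and reproducing kernel penalties select other elements of the identified set. A *linear selection* is a linear map $\Lambda$ on $L_2[0,1]$ that vanishes on $\mathcal N(K)$ and satisfies $K\Lambda=K$. Any nonnegative quadratic form with a unique minimizer on each identified set defines one. Let $E=\{H_v:v\in V,\ \bar v=0\}$.

**Theorem 5.1.** *Suppose that $K$ has finite rank $d+1$.*

*(i) A linear selection that preserves monotonicity exists if and only if there are nonnegative $H_1,\dots,H_d\in E$ and points $t_1,\dots,t_d\in(0,1)$ with $H_i(t_j)=\mathbf 1\{i=j\}$.*

*(ii) No such selection exists if $d\geq2$ and every nonzero $v\in V$ is continuous on $(0,1)$ with at most $d$ zeros.*

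Part (ii) applies to Example 2.3. It also applies when $W$ takes $d+1\geq3$ values and $Z$ given $W=w$ is $N(m_w,1)$ with distinct means. There, on the original scale, the elements of $V$ are linear combinations of the exponentials $e^{m_wz}$ divided by a positive function.

A nonquadratic penalty avoids this obstruction. The argument is the one used for nonnegative solutions of underdetermined linear systems; see Bruckstein, Elad, and Zibulevsky (2008).

**Proposition 5.1.** *Suppose that some $H\in E$ is strictly positive on $(0,1)$ and that $\varphi$ is monotone. Then the minimizers of $\int H\,|d\phi|$ over the elements of $\Phi^{\rm ID}$ with locally bounded variation are exactly the elements of $\Phi^{\rm ID}$ that are monotone in the same direction as $\varphi$.*

The penalty depends neither on the direction of monotonicity nor on knowing that $\varphi$ is monotone. In the Gaussian example, one can take $H(t)=\mathrm{Cov}(m_W,\mathbf 1\{F_Z(Z)>t\})$.

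## 6 Conclusion

For functions of one variable, the best approximation preserves monotonicity exactly when $\mathcal N(K)^\perp$ is an accordion or is spanned by the constants and one monotone function. Under local relevance, the only incomplete models with this property have rank two or a log-odds symmetry. For continuously differentiable kernels, only models of rank at most two can keep the property along the whole regularization path.

These results concern guarantees over all monotone structural functions. They do not rule out that $\varphi_1$ approximates a particular $\varphi$ well. Convexity and functions of several variables are not treated here.

# APPENDIX

## A.1 Proofs

Let $\mathbb H$ be the space of absolutely continuous functions on $[0,1]$ that vanish at both ends and have a square-integrable derivative. Its inner product is $\int H_1'H_2'$. The map $v\mapsto H_v$ is unitary from the centered functions in $L_2[0,1]$ onto $\mathbb H$. It sends

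$$\chi_t=\mathbf 1_{(t,1)}-(1-t)\qquad\text{to}\qquad G_t(s)=s\wedge t-st,$$

and $\langle H,G_t\rangle=H(t)$. An operator is *positive* if it maps nonnegative functions to nonnegative functions.

For a nonzero finite measure $\pi$ on a closed interval, let $\mathbb F_\pi$ be the Hilbert space of locally absolutely continuous functions on that interval with

$$\|f\|^2=\mathcal D(f,f)+\int f^2\,d\pi<\infty,\qquad \mathcal D(f_1,f_2)=\int f_1'f_2'.$$

Convergence in this norm implies locally uniform convergence. For $\pi$ as in (1), Lemma B.1.2 shows that the relation $H(t)=h(t)f(x(t))$ identifies $\mathbb H$ with $\mathbb F_\pi$ on $\mathbf R$, preserving norms and signs.

**Proof of Theorem 3.1.**

*Sufficiency.* If $V=\operatorname{span}\{1,g\}$ with $g\in\mathcal M$, the claim holds because two nondecreasing functions have nonnegative covariance.

Suppose that $V$ is an accordion, and let $\mathbb F_{\bar\pi}$ be the space on $J$. By (2) and a change of variables, $UF=F\circ\tau$ is an isometry of $\mathbb F_{\bar\pi}$ into $\mathbb F_\pi$, and

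$$\langle f,UF\rangle=\sum_kp_k\langle f\circ\sigma_k,F\rangle,\qquad \sum_kp_k\|f\circ\sigma_k\|^2\leq\|f\|^2 .$$

Hence $U^*f=\sum_kp_kf\circ\sigma_k$. Let $L$ be linear interpolation from $\operatorname{supp}\bar\pi$. It is the orthogonal projection of $\mathbb F_{\bar\pi}$ on the functions that are affine off this support. The orthogonal projection on the accordion is therefore represented by $ULU^*$. All three factors are positive, so Lemma B.1.1(ii) applies.

We record one more fact. By (2), $\operatorname{supp}\pi=\bigcup_k\sigma_k(\operatorname{supp}\bar\pi)$, and this set contains the finite endpoints of all pleats. Every function in the range of $ULU^*$ is thus affine on the components of $\mathbf R\setminus\operatorname{supp}\pi$. Equivalently, it is orthogonal to all functions vanishing on $\operatorname{supp}\pi$. On the original scale, this says that

$$\text{every element of an accordion is locally constant off }\operatorname{supp}dg.\tag{A.1}$$

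*Necessity.* Suppose that $P$ preserves monotonicity. Both $P1$ and $-P1$ are nondecreasing, so $P1$ is constant. Since $K1\neq0$, we get $P1=1$. By Lemma B.1.1(ii), $P$ induces a positive orthogonal projection $Q$ on $\mathbb H$, with range $E$. If $E=\{0\}$, then $V$ consists of the constants. Assume from now on that $E\neq\{0\}$.

*Step 1: equivalence classes.* Let $\iota(z)=z$, $g=P\iota\in\mathcal M$, and $h=H_g=QH_\iota$. Let $S\subset(0,1)$ be the support of $dg$. We have $\langle H,h\rangle=\langle QH,h\rangle=\langle QH,H_\iota\rangle$, so Lemma B.1.1(i) gives

$$\int H\,dg=\int QH\,dg=\int_0^1(QH)(t)\,dt,\qquad H\in\mathbb H.\tag{A.2}$$

If $H$ vanishes on $S$, applying (A.2) to $H^+$ and $H^-$ yields $QH=0$. Thus $S$ is nonempty, $h>0$ on $(0,1)$, and every element of $E$ is affine on the components of $(0,1)\setminus S$.

For $H\in E$, positivity gives $Q|H|\geq|H|$. By (A.2) and continuity,

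$$Q|H|=|H|\quad\text{on }S.\tag{A.3}$$

Call $s,t\in S$ equivalent if $H(s)/h(s)=H(t)/h(t)$ for all $H\in E$. The classes are closed in $(0,1)$. If there is only one class, every $H\in E$ is proportional to $h$ on $S$, hence everywhere, and $V=\operatorname{span}\{1,g\}$. Assume from now on that there are at least two classes.

Fix $t\in S$ with class $C$, and let $\nu_t=d(P\chi_t)$. This is a nonnegative measure carried by $S$, and

$$(QH)(t)=\langle H,QG_t\rangle=\int H\,d\nu_t.\tag{A.4}$$

For $H\in E$, apply (A.3) and (A.4) to $H-\{H(t)/h(t)\}h$. It follows that this function vanishes on the support of $\nu_t$. Hence $\nu_t$ is carried by $C$.

Consequently, $QG_t$ is affine off $C$ and, being in $E$, is proportional to $h$ on $C$. It is nonzero because $\langle QG_t,h\rangle=h(t)>0$. So $QG_t$ is a positive multiple of $h_C$, the linear interpolant of $h$ from $C\cup\{0,1\}$. In particular, $h_C\in E$.

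*Step 2: if there are at least two classes, each is locally finite.* Let $D\neq C$ be two classes. Since $h_C\in E$, we have $h_C=\theta h$ on $D$ for some $\theta>0$. On a component of $(0,1)\setminus C$, the function $\theta h-h_C$ is concave. If it vanished at three points $d_1<d_2<d_3$ of $D$, it would vanish on $[d_1,d_3]$. Then $h$ would be affine near $d_2\in S$, which is impossible. Each component therefore contains at most two points of $D$. As $D$ is closed and disjoint from $C$, it has no accumulation point in $(0,1)$.

Moreover, $h_C$ has a strict kink at every $c\in C$. Otherwise concavity would make $h$ affine between the neighbors of $c$ in $C\cup\{0,1\}$. Thus, for $t\in C$, the measure $\nu_t$ charges every point of $C$.

*Step 3: a balance equation.* Pass to the scale (1), keeping the names of $S$ and of the classes. Then $Q$ becomes an orthogonal projection $T$ on $\mathbb F_\pi$ with $T1=1$. Functions in its range are constant on classes. They are also affine off $S$, since $T$ annihilates every function that vanishes on $S$. By (A.4) and Step 2, there are weights $p(c)>0$ such that, for every class $C$,

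$$(Tf)(t)=\sum_{c\in C}p(c)f(c)\quad(t\in C),\qquad\sum_{c\in C}p(c)=1.\tag{A.5}$$

By (A.2), $\int Tf\,d\pi=\int f\,d\pi$. Since $\mathbb F_\pi$ contains the compactly supported Lipschitz functions, (A.5) defines a Markov kernel on $S$ that leaves $\pi$ invariant.

Let $f\in\mathbb F_\pi$ and let $u$ be in the range of $T$. Invariance, applied to the integrable function $fu$, gives $\int fu\,d\pi=\int(Tf)u\,d\pi$. Subtracting this from $\langle f,u\rangle=\langle Tf,u\rangle$ gives $\mathcal D(f,u)=\mathcal D(Tf,u)$. Therefore

$$\mathcal D(Tf_1,f_2)=\mathcal D(Tf_1,Tf_2)=\mathcal D(f_1,Tf_2).\tag{A.6}$$

Let $\Sigma$ be a union of $n$ classes, where $2\leq n<\infty$. It is a locally finite subset of $\mathbf R$, and we call consecutive points of $\Sigma$ neighbors. Call $f\in\mathbb F_\pi$ *$\Sigma$-affine* if it is affine on the components of $\mathbf R\setminus\Sigma$, and hence constant on the unbounded ones. This is equivalent to $\mathcal D(f,u)=0$ for all $u\in\mathbb F_\pi$ vanishing on $\Sigma$. By (A.5), $Tu$ vanishes on $\Sigma$ whenever $u$ does. By (A.6), $T$ then preserves $\Sigma$-affine functions.

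For $c\in C\subset\Sigma$, let $e_c$ be the $\Sigma$-affine function equal to one at $c$ and to zero on the rest of $\Sigma$. Then $e_C=Te_c/p(c)$ is $\Sigma$-affine, equals one on $C$, and vanishes on $\Sigma\setminus C$. For distinct classes $C,D\subset\Sigma$, put $\gamma(C,D)=-\mathcal D(e_C,e_D)$. By (A.6), $\mathcal D(e_c,e_D)=p(c)\mathcal D(e_C,e_D)$, that is,

$$\sum_{d\in D:\ d\text{ is a neighbor of }c}\frac1{|c-d|}=p(c)\,\gamma(C,D),\qquad c\in C.\tag{A.7}$$

*Step 4: finitely many classes form a zigzag.* Join two classes in $\Sigma$ by an edge if $\gamma(C,D)>0$. By (A.7), if one point of $C$ has a neighbor in $D$, then every point of $C$ has one. The graph is therefore connected and has degrees at most two. So it is a path or a cycle.

Suppose that it is a cycle. Then every point of $\Sigma$ has two neighbors, one in each adjacent class, and $\Sigma$ is infinite. For neighbors $c\in C$ and $d\in D$, (A.7) gives

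$$p(c)\gamma(C,D)=|c-d|^{-1}=p(d)\gamma(C,D).$$

So $p$ is constant on $\Sigma$, which contradicts $\sum_{c\in\Sigma}p(c)=n$.

The graph is thus a path $C_1,\dots,C_n$. A *run* is a string of $n$ consecutive points of $\Sigma$, read in either direction, whose $i$th point lies in $C_i$. Each point has a neighbor in each adjacent class. Hence every point lies in a run, and every pair of neighbors from different classes extends to exactly one run. The intervals $I_k$ spanned by the runs have disjoint interiors and form a locally finite family. A point of $C_2,\dots,C_{n-1}$ lies in exactly one run.

Choose $y_1<\dots<y_n$ with $y_{i+1}-y_i=1/\gamma(C_i,C_{i+1})$. Let $\tau_\Sigma=\sum_iy_ie_{C_i}$, which is locally constant outside the intervals $I_k$. Equation (A.7) says that the absolute slopes of $\tau_\Sigma$, on the gaps joining $c$ to a given adjacent class, sum to $p(c)$. At an inner point of a run, the two slopes therefore agree. So $\tau_\Sigma$ maps $I_k$ affinely onto $[y_1,y_n]$ with some slope $\pm p_k$, and

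$$p(c)=\sum_{k:\,c\in I_k}p_k,\qquad c\in\Sigma .$$

Summing over one class gives $\sum_kp_k=1$. With $\sigma_k$ denoting the inverse branches, (A.5) becomes

$$(Tf)(t)=\sum_kp_k\,f\big(\sigma_k(\tau_\Sigma(t))\big),\qquad t\in\Sigma.\tag{A.8}$$

*Step 5: passage to all classes.* If there are finitely many classes, take $\Sigma=S$, $\tau=\tau_S$, and $J=[y_1,y_n]$.

Otherwise choose $\Sigma_3\subset\Sigma_4\subset\cdots$, where $\Sigma_n$ consists of $n$ classes and $\bigcup_n\Sigma_n$ is dense in $S$. Deleting the point of the new class from a run of $\Sigma_{n+1}$ leaves $n$ consecutive points of $\Sigma_n$, one from each class. Successive points of this string lie in adjacent classes, so the string is a run of $\Sigma_n$. The paths can therefore be oriented consistently.

Let $B=\{b_k\}$ be the middle class of $\Sigma_3$. It is an inner class of every $\Sigma_n$, so the runs of every $\Sigma_n$ are indexed by the points $b_k$. The interval $I_k^n$ spanned by the run through $b_k$ increases with $n$. The slope of $\tau_{\Sigma_n}$ on it is $\pm p_k=\pm p(b_k)$, with a sign that does not depend on $n$.

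Normalize $\tau_{\Sigma_n}=0$ on $B$. Then the ranges $J_n$ of $\tau_{\Sigma_n}$ increase, and the inverse branches $\sigma_k(y)=b_k\pm y/p_k$ do not depend on $n$. Let $J$ be the closure of $\bigcup_nJ_n$ and put $I_k=\sigma_k(J)$. These intervals have disjoint interiors. They form a locally finite family because $B$ is locally finite and $b_k$ is interior to $I_k$.

The derivatives of $\tau_{\Sigma_n}$ are bounded by one and converge almost everywhere to $\sum_k\pm p_k\mathbf 1_{I_k}$. So $\tau_{\Sigma_n}$ converges pointwise to a map $\tau$ as in Definition 3.1, and $\tau=\tau_{\Sigma_n}$ on $\Sigma_n$.

In both cases, (A.8) holds with $\tau$ on a dense subset of $S$. For bounded $f\in\mathbb F_\pi$ both sides are continuous, so it holds on $S$. Integrating against $\pi$ gives (2) for these $f$, hence for all bounded Borel $f$, where $\bar\pi$ is the image of $\pi$ under $\tau$. The support of $\bar\pi$ is the closure of $\tau(S)$, whose convex hull is $J$. We have constructed a folding.

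Finally, for bounded $f\in\mathbb F_\pi$, the functions $Tf$ and $ULU^*f$ agree on $S$. Both are affine off $S$ and constant on the unbounded components of its complement, so they are equal. Bounded functions are dense in $\mathbb F_\pi$. Hence $T=ULU^*$, and $V$ is an accordion. $\square$

**Proof of Theorem 3.2.** The normalized reproducing kernel of $\mathbb H$ is

$$\frac{G_t(s)}{\sqrt{s(1-s)\,t(1-t)}}=e^{-|\ell(s)-\ell(t)|/2}.\tag{A.9}$$

It is invariant under $(s,t)\mapsto(s^*,t^*)$. The operator $\mathcal S$ in (3) composes $H(t)/\sqrt{t(1-t)}$ with $t\mapsto t^*$, so it is a positive unitary involution of $\mathbb H$. The projection on $V_a$ is represented by $(I+\mathcal S)/2$, which is positive. This proves that (iii) is sufficient. Cases (i) and (ii) are clearly sufficient.

For necessity, by Theorem 3.1 we may suppose that $V$ is an accordion. By (A.1) and Assumption 3.1, $\operatorname{supp}\pi=\mathbf R$. So the pleats cover $\mathbf R$ and $\operatorname{supp}\bar\pi=J$.

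Let $x_0$ be a common endpoint of two pleats $I_k$ and $I_l$. Take $v$ from Assumption 3.1 at $t=x^{-1}(x_0)$, and let $F\circ\tau$ represent it. The function $\rho=(h^3v')\circ x^{-1}$ is continuous near $x_0$, and $\rho(x_0)\neq0$.

Let $u$ be smooth with compact support in the interior of $J$, close to the endpoint $\tau(x_0)$. Put $u_k=(u\circ\tau)\mathbf 1_{I_k}$. By Lemma B.1.1(i) and $dt=h^2dx$,

$$p_k\langle F,u\rangle_{\mathbb F_{\bar\pi}}=\langle F\circ\tau,u_k\rangle_{\mathbb F_\pi}=\int u_k\,\rho\,dx=\frac1{p_k}\int u(y)\,\rho(\sigma_k(y))\,dy .$$

The same identity holds for $l$. Hence $\rho(\sigma_k(y))/p_k^2=\rho(\sigma_l(y))/p_l^2$ for $y$ near $\tau(x_0)$. Letting $y\to\tau(x_0)$ gives $p_k=p_l$.

All weights are thus equal, so there are finitely many pleats. One of them is unbounded. Then $J$ and all pleats are unbounded, so there are at most two pleats. One pleat gives $V=L_2[0,1]$, which is (i).

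With two pleats, $\pi$ is symmetric about $x_0$, and the accordion is represented by the symmetric functions in $\mathbb F_\pi$. Write the reflection about $x_0$ as $t\mapsto t^*$ on the original scale. It acts unitarily on $\mathbb F_\pi$, so it preserves the reproducing kernel $G_t(s)/\{h(s)h(t)\}$. Taking $s=t$ shows that $h(t)/\sqrt{t(1-t)}$ is invariant. By (A.9), $|\ell(s^*)-\ell(t^*)|=|\ell(s)-\ell(t)|$. Since the reflection is decreasing, $\ell(t^*)=2a-\ell(t)$ for some $a$. Invariance of $H_v/h$ is now the same as $v\in V_a$. $\square$

**Proof of Corollary 3.1.** If $P$ preserved monotonicity, $V$ would be a finite-dimensional accordion. Then $\operatorname{supp}\bar\pi$ is finite and $\operatorname{supp}dg$ is locally finite. By (A.1), every continuous element of $V$ is constant. $\square$

**Proof of Theorem 4.1.** Under (iii), $1$ and $g-\bar g$ are eigenvectors of $K^*K$, unless the latter is zero. So $R_\alpha\phi$ is a constant plus a nonnegative multiple of $\langle\phi,g-\bar g\rangle g$, and (i) follows. Clearly, (i) implies (ii).

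Assume (ii), and let $\alpha$ range over the given sequence. Then $R_\alpha1$ is constant, hence so is $K^*K1$. The strong limit $P$ preserves monotonicity, so we can use the notation of Step 1 above. We may assume that $E\neq\{0\}$. By Step 2, it suffices to show that some class contains an interval, because there is then only one class.

Let $M$ and $R$ be the operators induced on $\mathbb H$ by $K^*K$ and $R_\alpha$. Then $R$ is positive, $\|R\|<1$, and $M=\alpha\sum_{j\geq1}R^j$ is positive. Write $\dot c$ for the derivative of $c$, and put

$$\kappa(s,t)=(K^*K\chi_t)'(s)=\langle\dot c_s,K\chi_t\rangle\geq0 .$$

The derivative of $t\mapsto K\chi_t$ is $K1-c_t$. Hence $\kappa$ and its derivative in the second argument are jointly continuous. By Lemma B.1.1(i), $(MH)(t)=\int H(s)\kappa(s,t)\,ds$ for compactly supported $H\in\mathbb H$.

*Step 1: a triangle inequality.* We use the domination principle of potential theory; see Dellacherie, Martínez, and San Martín (2014) for the matrix case.

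Let $H_1,H_2\in\mathbb H$ be nonnegative and compactly supported, with $MH_1<MH_2$ on the support of $H_1$. For small $\alpha$, the function $u=(\alpha I+M)(H_1-H_2)$ is negative on that support. It satisfies $u=Ru+\alpha(H_1-H_2)$. Where $u>0$ we have $H_1=0$, so $u\leq Ru\leq Ru^+$ there. Hence $u^+\leq Ru^+$ everywhere, and $u^+\leq R^ju^+\to0$. Thus $u\leq0$. Letting $\alpha\to0$ gives $MH_1\leq MH_2$ everywhere.

Now let $H_1$ and $H_2$ approximate the point masses $a\delta_t$ and $b\delta_s$. We find that $a\kappa(t,t)<b\kappa(s,t)$ implies $a\kappa(t,\cdot)\leq b\kappa(s,\cdot)$. When $\kappa(s,t)>0$, take $a=\kappa(s,t)$ and let $b$ decrease to $\kappa(t,t)$. This proves

$$\kappa(s,t)\,\kappa(t,z)\leq\kappa(t,t)\,\kappa(s,z),\qquad s,t,z\in(0,1),\tag{A.10}$$

which is trivial when $\kappa(s,t)=0$.

*Step 2: a positive diagonal entry.* Since $E\neq\{0\}$, there is $t_0$ with $\dot c_{t_0}\neq0$. The function $v=K^*\dot c_{t_0}$ has $v'(t_0)>0$, so $\kappa(t_0,\cdot)=H_v$ is not identically zero. Neither is $\kappa(\cdot,t_0)$. Otherwise $K^*K\chi_{t_0}$ would be constant, which gives $K\chi_{t_0}=0$ and $h(t_0)=\langle g,\chi_{t_0}\rangle=0$. By (A.10), $\kappa(t_0,t_0)>0$.

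Choose a compact interval $N$ around $t_0$ such that $\kappa>0$ on $N^2$ and $v'>0$ on $N$. The second property implies that $N\subset S$.

*Step 3: $N$ lies in one class.* For $s,t\in N$, put

$$\delta(s,t)=\log\frac{\kappa(s,s)\kappa(t,t)}{\kappa(s,t)\kappa(t,s)}=\int_s^t\{\partial_z\log\kappa(t,z)-\partial_z\log\kappa(s,z)\}\,dz .$$

By (A.10), $\delta$ is nonnegative and satisfies the triangle inequality. By uniform continuity, $\delta(s,t)=o(|t-s|)$ uniformly on $N$. Subdividing $[s,t]$ gives $\delta\equiv0$.

Fix $s,t\in N$ and let $\lambda=\kappa(s,t)/\kappa(s,s)$. Two applications of (A.10) give, for every $z$,

$$\kappa(z,t)\geq\lambda\,\kappa(z,s)\geq e^{-\delta(s,t)}\kappa(z,t)=\kappa(z,t).$$

So $K^*K(\chi_t-\lambda\chi_s)$ is constant. As $\chi_t-\lambda\chi_s$ is centered, it belongs to $\mathcal N(K)$. Thus $H(t)=\lambda H(s)$ for every $H\in E$, including $h$, and $s$ and $t$ are equivalent. $\square$

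**Proof of Theorem 5.1.** Since $K1\neq0$, the function $P1$ has nonzero mean and $\dim E=d$.

(i) Suppose that the $H_i$ and $t_i$ exist, and write $H_i=H_{v_i}$ with centered $v_i\in V$. Then $P1,v_1,\dots,v_d$ is a basis of $V$. Put

$$\Lambda\phi=b(\phi)+\sum_i\langle\phi,v_i\rangle\chi_{t_i},$$

where the constant $b(\phi)$ is determined by $\langle\Lambda\phi,P1\rangle=\langle\phi,P1\rangle$. This is a linear selection. By Lemma B.1.1(i), the coefficients $\langle\phi,v_i\rangle$ are nonnegative for $\phi\in\mathcal M$.

Conversely, let $\Lambda$ be a linear selection that preserves monotonicity. It is a bounded projection with null space $\mathcal N(K)$, and $\Lambda1=1$. Its adjoint induces a projection $Q$ of $\mathbb H$ onto $E$. This projection is positive because $(QH)(t)=\int H\,d(\Lambda\chi_t)$.

With the pointwise order, $E$ is then a vector lattice, in which the supremum of $H$ and $\tilde H$ is $Q(\max\{H,\tilde H\})$. By Yudin's theorem, a $d$-dimensional Archimedean vector lattice is isomorphic to $\mathbf R^d$ with the coordinatewise order; see Schaefer (1974), Chapter II. So $E$ has a basis $H_1,\dots,H_d$ whose nonnegative combinations are exactly the nonnegative elements of $E$.

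The coordinates of $QH$ in this basis are bounded positive functionals of $H$. Their representers in $\mathbb H$ are concave, so they have the form $\int H\,dm_i$ for nonnegative measures $m_i$ on $(0,1)$. Also, $\int H_j\,dm_i=\mathbf 1\{i=j\}$. Choose $t_i\in\operatorname{supp}m_i$ with $H_i(t_i)>0$. Then $H_j(t_i)=0$ for $j\neq i$, and rescaling completes the proof of (i).

(ii) If the functions in (i) existed, $H_1$ would vanish at $0$, at $1$, and at $d-1$ interior points, where it is minimal. Its derivative $-v_1$ would vanish at those $d-1$ points and, by Rolle's theorem, at $d$ other points. This is impossible because $2d-1>d$. $\square$

**Proof of Proposition 5.1.** Suppose that $\varphi\in\mathcal M$, the other case being symmetric. Write $H=H_v$ with centered $v\in V$. For $\phi\in\Phi^{\rm ID}$ with a finite penalty, Lemma B.1.1(i) gives

$$\int H\,|d\phi|\geq\int H\,d\phi=\langle\phi,v\rangle=\langle\varphi,v\rangle .$$

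Equality holds if and only if $\phi$ is nondecreasing, and $\varphi$ attains it. $\square$

## B.1 Weight functions

**Lemma B.1.1.** *(i) Let $H\in\mathbb H$, and let $\phi\in L_2[0,1]$ have locally bounded variation on $(0,1)$. If $\phi\in\mathcal M$ or $\int|H|\,|d\phi|<\infty$, then $\langle H_\phi,H\rangle=\int H\,d\phi$.*

*(ii) A bounded self-adjoint operator $A$ on $L_2[0,1]$ that maps constants to constants preserves monotonicity if and only if the induced operator $\tilde A:H_v\mapsto H_{Av}$ on $\mathbb H$ is positive.*

*Proof.* (i) Integrate by parts on $[a,b]$. We have $H(t)^2\leq t(1-t)\|H\|^2$. Since $\phi\in L_2$, there are continuity points $a\to0$ and $b\to1$ along which $a\phi(a)^2\to0$ and $(1-b)\phi(b)^2\to0$. The boundary terms vanish along these sequences. For $\phi\in\mathcal M$, the required integrability follows by applying this argument to $|H|$ with monotone convergence.

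(ii) If $A$ preserves monotonicity, then $(\tilde AH)(t)=\int H\,d(A\chi_t)\geq0$ for $H\geq0$. Conversely, let $\tilde A$ be positive and $\phi\in\mathcal M$. For smooth, compactly supported $H\geq0$,

$$-\int(A\phi)H'=\langle H_\phi,\tilde AH\rangle=\int\tilde AH\,d\phi\geq0.$$

So $A\phi$ has a nonnegative distributional derivative. $\square$

**Lemma B.1.2.** *Let $g\in\mathcal M$ be nonconstant, and define $h$, $x$, and $\pi$ as in (1). Then $x$ is a homeomorphism of $(0,1)$ onto $\mathbf R$, the measure $\pi$ is finite, and $f\mapsto h\cdot(f\circ x)$ is unitary from $\mathbb F_\pi$ onto $\mathbb H$. Up to translation, every nonzero finite measure on $\mathbf R$ equals $\pi$ for some such $g$.*

*Proof.* The bound $h(t)^2\leq t(1-t)\|h\|^2$ gives the first claim, and $\int h\,dg=\|h\|^2$ gives the second.

For compactly supported $f$, put $u=f\circ x$. Then $\{(hu)'\}^2=h^2u'^2+h'(hu^2)'$. Integrating and using Lemma B.1.1(i), we get

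$$\|hu\|^2=\mathcal D(f,f)+\int f^2d\pi .$$

Compactly supported functions are dense in $\mathbb H$. They are also dense in $\mathbb F_\pi$. To see this, truncate $f$ to make it bounded, and then multiply it by $\eta(\cdot/n)$, where $\eta$ is a smooth cutoff equal to one near zero. The cutoff has $\mathcal D(\eta(\cdot/n),\eta(\cdot/n))=O(1/n)$. This proves unitarity.

Given a nonzero finite measure $\pi$, let $x_0$ be a median. Solve the linear equation $dy'=y\,d\pi$ with $y(x_0)=1$ and $y'(x_0\pm)=\pm\pi(\{x_0\})/2$. The solution is positive and convex, and it grows at least linearly in both directions. Rescale it so that $\int y^{-2}=1$. Put $t(x)=\int_{-\infty}^xy^{-2}$, $h(t(x))=1/y(x)$, and $g(t(x))=y'(x)$. Then $g$ is nondecreasing, $h'=-g$, and $h$ vanishes at $0$ and $1$. Also $dx/dt=h^{-2}$, and $h\,dg$ corresponds to $\pi$. Finally, $d(y'/y)=d\pi-(y'/y)^2dx$, so $\int g^2\,dt=\int(y'/y)^2\,dx\leq\pi(\mathbf R)$. $\square$
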